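\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\newtheorem*{prop*}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Spatial decay of the Kalman gain on the real line: a proof by convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Kalman filter for a scalar field on the real line whose dynamics have Fourier symbol $-|a|\lambda^{2n}$. The full state is measured, and the process and measurement noises are white, with amplitudes $\sigma_w$ and $\sigma_v$. Arbelaiz, Bamieh, Hosoi and Jadbabaie showed that the gain decays in space at the exponential rate $\sin(\pi/4n)\,(\sigma_w/(|a|\sigma_v))^{1/2n}$. Their proof rests on analytic continuation and the Paley--Wiener theorem for distributions. We give a short proof that uses neither. Away from the origin, the kernel of the gain is a differential operator applied to a finite convolution of one-sided functions of the form $e^{-p|x|}/\sqrt{\pi|x|}$, and it inherits their decay. The argument also gives a pointwise bound, and it covers gain symbols arising from rational noise spectra. For white noises and the dynamics above, we also show that the rate is exact.
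\end{abstract}

\section{Introduction}

The \emph{Kalman filter} \cite{KB} corrects its estimate at one site of a spatially distributed system using measurements from all the other sites. Whether it can be approximated with local communication depends on how quickly the weights given to those measurements fall off with distance.

For \emph{spatially invariant systems (SIS)}, Bamieh, Paganini and Dahleh \cite{BPD} obtained exponential decay of optimal gains by continuing their Fourier symbols analytically to a strip. Later studies of locality treat filtering of diffusion \cite{ABHJ20}, Sobolev-space costs \cite{JEB}, communication delays \cite{Ballotta} and complete decentralization \cite{MCJ}. Another approach solves the Riccati equation inside an algebra of spatially decaying bounded operators \cite{CS,MS}.

The work closest to ours is that of Arbelaiz, Bamieh, Hosoi and Jadbabaie \cite{ABHJ}. Its main theorem gives the decay rate of the Kalman gain for the generator $a\,\partial_x^{2n}$ under white noises. The proof follows the method of \cite{BPD} and has five steps:
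\begin{enumerate}
\item prove that the error covariance is spatially invariant, and decouple the Riccati equation;
\item continue the symbol of the gain, which contains a square root, analytically to a strip;
\item bound the continuation polynomially on substrips;
\item invoke the Paley--Wiener theorem for distributions \cite{Hormander};
\item compute the zeros of the radicand.
\end{enumerate}

\paragraph*{Main Contributions}
\emph{(1)} We replace steps 2--4 by an explicit factorization of the kernel (Lemma~\ref{lem:key}). It follows from the convolution theorem and the integral $\int_0^x(y(x-y))^{-1/2}\dd y=\pi$. No branch of a complex square root is chosen and no contour is moved. Step 1 becomes a substitution and the usual uniqueness argument. Step 5 produces the value of the rate and is the same as in \cite{ABHJ}.
\emph{(2)} The decay proved in \cite{ABHJ} is temperedness of the exponentially weighted kernel. We recover it and add a pointwise bound. For the plant of the main theorem we show that no larger rate is possible.

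The factors we use are classical. They are the kernels of exponentially tempered half-order integrals, and the identity they satisfy goes back to Abel \cite{SKM,SMC}. Composing a left and a right integral of this kind is a known way to obtain a Bessel potential \cite{SKM}. Our contribution is to apply them, zero by zero, to the Riccati equation. We are not aware of an earlier proof of spatial decay along these lines. No result of \cite{ABHJ} is used in our proofs.

\paragraph*{Paper Structure}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:local} proves the factorization. Section~\ref{sec:even} deduces the main theorem, and Section~\ref{sec:cases} revisits two examples. The Appendix solves the Riccati equation. A reader who wants only the theorem of \cite{ABHJ} needs Lemma~\ref{lem:key}(a), the proof of Theorem~\ref{thm:main}, and the Appendix.

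\section{Mathematical Preliminaries}
\label{sec:pre}

\paragraph{Notation}
We write $\ii=\sqrt{-1}$ and $D=-\ii\partial_x$. The inner product of $L^2(\R)$ is $\langle\cdot,\cdot\rangle$, and $H_k(\R)$ is the Sobolev space of order $k$. Operators are calligraphic, as in $\cL$, and their convolution kernels are italic, as in $L$. The square root of a positive number is the positive one.

\paragraph{Fourier Analysis and Exponential Weights}
We use $\hat f(\lambda)=\int_\R f(x)e^{-\ii\lambda x}\dd x$, extended to tempered distributions. The symbol of a convolution operator is then the transform of its kernel, and $q(D)$ has symbol $q(\lambda)$ for any polynomial $q$. For $f,g\in L^1(\R)$ we have $\widehat{f*g}=\hat f\hat g$, and the transform of the reflection $\tilde f(x):=\overline{f(-x)}$ is the complex conjugate of $\hat f$.

For $\eta\in\R$ put $\|f\|_\eta:=\int_\R e^{|\eta x|}|f(x)|\dd x$. The triangle inequality and Tonelli's theorem give
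\begin{equation}
\|f*g\|_\eta\le\|f\|_\eta\|g\|_\eta.
\label{eq:young}
\end{equation}
For any distribution $u$, the product rule gives
\begin{equation}
e^{-\eta x}q(D)u=q(D-\ii\eta)\,(e^{-\eta x}u).
\label{eq:leibniz}
\end{equation}

\section{Problem Formulation \& Main Results}
\label{sec:problem}

\subsection{The spatially invariant system}

The plant is a scalar field on $\R$ with noisy measurements of its full state:
\begin{equation}
\partial_t\psi=\cA\psi+\cB w,\qquad y=\psi+\cG v.
\label{eq:plant}
\end{equation}
Here $w$ and $v$ are independent Gaussian noises, white in space and time, with identity covariance. The main theorem concerns the following case.

\begin{assumption}[Even order and white noises]
\label{ass:main}
$\cA=a\,\partial_x^{2n}$ with domain $H_{2n}(\R)$, where $n\ge1$ is an integer and $(-1)^na<0$. Its symbol is thus $\hat A(\lambda)=-|a|\lambda^{2n}$. The operators $\cB$ and $\cG$ are multiplication by constants $\sigma_w>0$ and $\sigma_v>0$. We set $r:=\sigma_w/\sigma_v$.
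\end{assumption}

\subsection{The Filtering Problem}

Like \cite{ABHJ}, we start from the standard Riccati description of the steady-state filter \cite{Bala}. Under Assumption~\ref{ass:main} the \emph{Kalman gain} $\cL$ is $\sigma_v^{-2}$ times the error covariance. It is the bounded self-adjoint operator on $L^2(\R)$ that satisfies
\begin{equation}
\langle\cL f,\cA g\rangle+\langle\cL\cA f,g\rangle+r^2\langle f,g\rangle=\langle\cL^2f,g\rangle
\label{eq:ARE}
\end{equation}
for all $f,g\in H_{2n}(\R)$ and is \emph{stabilizing}, meaning that $\cA-\cL$ generates an exponentially stable semigroup. The Appendix shows that exactly one such operator exists, and that its symbol is
\begin{equation}
\hat L=\hat A+\sqrt Q,\qquad Q(\lambda):=a^2\lambda^{4n}+r^2.
\label{eq:gain}
\end{equation}
This symbol is integrable, so the kernel $L$ is bounded and continuous.

\subsection{Main Results}

\begin{thm*}[Summary of Theorem~\ref{thm:main} and Proposition~\ref{prop:exact}]
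Under Assumption~\ref{ass:main}, let
\begin{equation}
\theta:=\sin\Big(\frac{\pi}{4n}\Big)\Big(\frac{\sigma_w}{|a|\,\sigma_v}\Big)^{\frac1{2n}}.
\label{eq:theta}
\end{equation}
Then $L(x)=O(e^{-\eta|x|})$ as $|x|\to\infty$ for every $\eta<\theta$, and for no $\eta>\theta$.
\end{thm*}

The idea is to write $\sqrt Q=Q\cdot Q^{-1/2}$. The factor $Q$ is the symbol of a differential operator, which is local. The factor $Q^{-1/2}$ splits into one elementary convolution for each zero of $Q$.

\section{Spatial Locality by Factorization}
\label{sec:local}

\subsection{The square root of a positive polynomial}

\begin{lem}[Factorization and decay]
\label{lem:key}
Let $q$ and $Q$ be any polynomials with $Q>0$ on $\R$. Let $d\in(0,\infty]$ be the distance from $\R$ to the set of zeros of $Q$. Let $M$ be the tempered distribution with $\hat M=q/\sqrt Q$. If $|\eta|<d$, then
\begin{enumerate}
\item[(a)] $e^{-\eta x}M$ is a tempered distribution;
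\item[(b)] outside a compact set $M$ is a smooth function, and $M(x)=O(e^{-|\eta x|})$ as $|x|\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
If $Q$ is constant, $M$ is supported at the origin and both claims hold. Otherwise we may take $Q$ monic. Pairing conjugate zeros gives
\[
\sqrt{Q(\lambda)}=\prod_{j=1}^N|\lambda-\lambda_j|\quad(\lambda\in\R),\qquad \Im\lambda_j\ge d.
\]
Define the integrable functions
\[
g_j(x):=\frac{e^{\ii\lambda_jx}}{\sqrt{\pi x}}\ \text{ for }x>0,\qquad g_j(x):=0\ \text{ for }x\le0.
\]
The convolution $g_j*g_j$ vanishes for $x<0$, and for $x>0$
\[
(g_j*g_j)(x)=\frac{e^{\ii\lambda_jx}}{\pi}\int_0^x\frac{\dd y}{\sqrt{y(x-y)}}=e^{\ii\lambda_jx}.
\]
Taking transforms, $\hat g_j(\lambda)^2=1/(\ii(\lambda-\lambda_j))$. Hence $g_j*\tilde g_j$ has transform $|\hat g_j(\lambda)|^2=1/|\lambda-\lambda_j|$, and
\begin{equation}
\boxed{\;M=q(D)h,\quad h:=g_1*\tilde g_1*\dots*g_N*\tilde g_N.\;}
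\label{eq:factor}
\end{equation}

\emph{(a)} Since $|\eta|<\Im\lambda_j$, every factor of $h$ has finite norm $\|\cdot\|_\eta$. So does $h$, by \eqref{eq:young}. By \eqref{eq:leibniz}, $e^{-\eta x}M$ is a linear combination of derivatives of the integrable function $e^{-\eta x}h$, and is therefore tempered.

\emph{(b)} Fix a smooth, compactly supported $\chi$ equal to $1$ near $0$. Split each factor $f$ of $h$ as $\chi f+(1-\chi)f$ and expand. The term containing only pieces $\chi f$ has compact support. Every other term can be written $u*k$, where $u=(1-\chi)f$ for some factor $f$, and $\|k\|_\eta<\infty$ by \eqref{eq:young}. The function $u$ is smooth, and it and all its derivatives are $O(e^{-|\eta x|})$. So $u*k$ is smooth, and placing the derivatives on $u$ gives
\begin{align*}
|q(D)(u*k)(x)|&\le C\int_\R e^{-|\eta(x-y)|}|k(y)|\dd y\\
&\le C\|k\|_\eta\,e^{-|\eta x|}.\qedhere
\end{align*}
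\end{proof}

\subsection{Rational noise spectra}

The lemma also yields the general decay estimate of \cite[Appendix I-C]{ABHJ}. This subsection is not needed for the main theorem.

In \eqref{eq:plant}, let $\hat A$ be a polynomial, and let $\hat B$ and $\hat G$ be rational functions without real zeros or poles. Put $\alpha:=\Re\hat A$ on $\R$. For these plants we define the gain frequency by frequency, as the positive solution of the scalar Riccati equation $\hat L^2-2\alpha\hat L=|\hat B/\hat G|^2$:
\begin{equation}
\hat L=\alpha+\sqrt R,\qquad R:=\alpha^2+|\hat B/\hat G|^2.
\label{eq:general}
\end{equation}
This is the symbol studied in \cite{ABHJ}. The function $R$ is rational with real coefficients, and it is finite and positive on $\R$.

\begin{prop}[Decay for rational spectra]
\label{prop:general}
Let $d\in(0,\infty]$ be the distance from $\R$ to the set of poles and odd-order zeros of $R$. For $|\eta|<d$, the kernel $L$ of \eqref{eq:general} has properties (a) and (b) of Lemma~\ref{lem:key}.
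\end{prop}

\begin{proof}
Write $R=W^2U/V$ in lowest terms, where $U,V,W$ are polynomials positive on $\R$ and $U$ has only simple zeros. Then $\sqrt R=WU/\sqrt{UV}$, and Lemma~\ref{lem:key} applies with $q=WU$ and $Q=UV$. The polynomial $\alpha$ contributes a distribution supported at the origin.
\end{proof}

The strip in the proof of \cite{ABHJ} avoids all zeros and poles of $R$, so $d$ is at least the rate obtained there.

\begin{rem}[Complete decentralization]
The matching condition of \cite{ABHJ} is $|\hat B/\hat G|^2=\ell(\ell-2\alpha)$ for a constant $\ell>0$. It forces $\ell-\alpha>0$ and $R=(\ell-\alpha)^2$. No convolution factors remain, and $\hat L=\ell$.
\end{rem}

\section{Differential Operators of Even Order}
\label{sec:even}

\subsection{The decay rate}

In \cite{ABHJ} the rate is defined through the branch points of the extension $\hat L_z:=\hat A(-\ii z)+Q(-\ii z)^{1/2}$, $z\in\mathbb C$, and decay means temperedness of the weighted kernel. Parts (i) and (ii) below are thus the theorem of \cite[Section V-A]{ABHJ}. Part (i) only matches that definition and plays no role in the proof of decay.

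\begin{thm}[Spatial decay rate of $\cL$]
\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $\theta$ be given by \eqref{eq:theta}. Then
\begin{enumerate}
\item[(i)] $\theta$ is the minimum of $|\Re z|$ over the finite branch points of $\hat L_z$;
\item[(ii)] $e^{-\eta x}L$ is tempered whenever $|\eta|<\theta$;
\item[(iii)] $L(x)=O(e^{-|\eta x|})$ whenever $|\eta|<\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
The zeros of $Q(\lambda)=a^2\lambda^{4n}+r^2$ are
\[
\lambda_k=(r/|a|)^{\frac1{2n}}\,e^{\ii\frac{(2k-1)\pi}{4n}},\qquad k=1,\dots,4n,
\]
so $\min_k|\Im\lambda_k|=\Im\lambda_1=\theta$. These zeros are simple, so the finite branch points of $\hat L_z$ are the numbers $\ii\lambda_k$. This is (i).

By \eqref{eq:gain}, $\hat L=\hat A+Q/\sqrt Q$. The first term is the transform of a distribution supported at the origin. Lemma~\ref{lem:key} applies to the second with $q=Q$ and $d=\theta$, and gives (ii) and (iii).
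\end{proof}

\subsection{Exactness of the rate}

A differentiable function cannot have a square with a simple zero. Curtain and Sasane \cite[Example 2.1]{CS} used this obstruction for a Riccati equation on the circle. Here it rules out faster decay.

\begin{prop}[No larger rate]
\label{prop:exact}
Under Assumption~\ref{ass:main},
\[
\int_\R(1+|x|)\,e^{\theta|x|}\,|L(x)|\dd x=\infty.
\]
In particular, $L(x)=O(e^{-\eta|x|})$ fails for every $\eta>\theta$.
\end{prop}

\begin{proof}
Suppose the integral is finite, and put $K:=e^{-\theta x}L$. Then $L$, $K$ and $xK$ are integrable, so $\hat K$ is differentiable on $\R$. By \eqref{eq:gain}, $\hat L^2-2\hat A\hat L=r^2$, that is,
\[
L*L-2\hat A(D)L=r^2\delta.
\]
Multiplying by $e^{-\theta x}$ and using \eqref{eq:leibniz} gives $K*K-2\hat A(D-\ii\theta)K=r^2\delta$. Take transforms and complete the square:
\[
\big(\hat K(\lambda)-\hat A(\lambda-\ii\theta)\big)^2=Q(\lambda-\ii\theta),\qquad\lambda\in\R.
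\]
At $\lambda=\Re\lambda_1$ we have $\lambda-\ii\theta=\overline{\lambda_1}$, so the right side has a simple zero there. The derivative of the left side vanishes at each of its zeros, a contradiction. The last claim follows because $L$ is bounded.
\end{proof}

\section{Case Studies}
\label{sec:cases}

We recover the rates found for the two examples of \cite{ABHJ}, using the lengthscales $l_*$ introduced there and writing $\Lambda:=l_*\lambda$.

\subsection{Diffusion}

Let $\cA=\kappa\,\partial_x^2$ with $\kappa>0$, and $l_*=(2\kappa\sigma_v/\sigma_w)^{1/2}$. For white noises, the zeros of $Q$ in the upper half-plane are $(\ii\pm1)/l_*$. All four factors in \eqref{eq:factor} have modulus $e^{-|x|/l_*}/\sqrt{\pi|x|}$ on their half-lines, and $\theta=1/l_*$.

For correlated measurement noise with $|\hat G|^2=\sigma_v^2/(1+l_v^2\lambda^2)$, put $\Pi=l_v/l_*$. Then $R$ is a constant multiple of $\Lambda^4+4\Pi^2\Lambda^2+4$, and Proposition~\ref{prop:general} applies with
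\[
d\,l_*=
\begin{cases}
\sqrt{1+\Pi^2},&0\le\Pi<1,\\
\infty,&\Pi=1,\\
\sqrt{\Pi^2+1}-\sqrt{\Pi^2-1},&\Pi>1.
\end{cases}
\]
At $\Pi=1$ the quartic is $(\Lambda^2+2)^2$, which is the matching case.

\subsection{Linearized Swift--Hohenberg equation}

Let $\cA=-(\partial_x^2+l_A^{-2})^2$ with white noises, $l_*=(2\sigma_v/\sigma_w)^{1/4}$ and $\Pi=l_A/l_*$. Now $R$ is a constant multiple of $(\Lambda^2-\Pi^{-2})^4+4$. Its zeros are simple and satisfy $\Lambda^2=b\pm\ii$ with $b\in\{\Pi^{-2}-1,\Pi^{-2}+1\}$. For such a zero, $2(\Im\Lambda)^2=\sqrt{b^2+1}-b$, which decreases in $b$. So Proposition~\ref{prop:general} applies with
\[
2(d\,l_*)^2=\sqrt{(1+\Pi^{-2})^2+1}-(1+\Pi^{-2}).
\]

\section{Conclusion \& Future Work}

\emph{Conclusion:} For scalar plants on the line with full-state measurements, the nonlocal part of the gains considered here is built from finitely many damped half-order integrals. Their damping constants are the distances from the real axis to zeros and poles of the radicand. Convolution preserves exponential weights, so the decay rate of \cite{ABHJ} can be read from the factors.

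\emph{Future Work:} The proof splits a scalar polynomial in one variable into linear factors. Vector-valued states and general symbols in several spatial dimensions would need a further idea.

\section*{Appendix: Solution of the Riccati Equation}

The uniqueness argument below is the standard one for stabilizing solutions; see \cite{CZ} for the general theory.

\begin{prop*}
Under Assumption~\ref{ass:main}, the operator with symbol \eqref{eq:gain} is the only bounded self-adjoint stabilizing solution of \eqref{eq:ARE}. Its symbol is integrable.
\end{prop*}

\begin{proof}
The symbol equals $r^2/(|a|\lambda^{2n}+\sqrt Q)$, so it is real, bounded and integrable. It satisfies $2\hat A\hat L+r^2=\hat L^2$, which gives \eqref{eq:ARE} by Plancherel's theorem. It is stabilizing because $\hat A-\hat L=-\sqrt Q\le-r$.

Let $\cL_1,\cL_2$ be two bounded self-adjoint stabilizing solutions, not assumed spatially invariant, and put $\Delta:=\cL_1-\cL_2$. Subtract their equations and use $\cL_1^2-\cL_2^2=\cL_1\Delta+\Delta\cL_2$. For $f,g\in H_{2n}(\R)$ this gives
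\[
\langle\Delta f,(\cA-\cL_1)g\rangle+\langle\Delta(\cA-\cL_2)f,g\rangle=0.
\]
The semigroups $e^{t(\cA-\cL_j)}$ preserve $H_{2n}(\R)$, the domain of their generators. Hence
\[
t\mapsto\langle\Delta e^{t(\cA-\cL_2)}f,\;e^{t(\cA-\cL_1)}g\rangle
\]
has zero derivative. It tends to $0$ as $t\to\infty$, so its initial value $\langle\Delta f,g\rangle$ is $0$. By density, $\Delta=0$.
\end{proof}

\end{document}
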